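\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Finite-dimensional filtering]{Finite-dimensional filtering of scalar linear systems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a scalar linear system with a nonzero signal, driven by independent continuous Gaussian noises with stationary increments, has a finite-dimensional optimal filter. The signal noise is arbitrary. The observation noise is assumed to have a variance function that is smooth away from the origin, and a spectral density comparable at high frequencies to that of a fractional noise. We prove that the observed past can be replaced at every time by finitely many $C^1$ statistics if and only if both variance functions are exponential polynomials on the observation interval. Equations of Kalman--Bucy type then hold, and we find the least number of statistics up to a factor two and an additive constant. Neither assumption on the observation noise can be omitted.
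\end{abstract}

\maketitle

\section{Introduction}

In this paper, a signal $X(\cdot)$ and its observation $Y(\cdot)$ on a finite interval $[0,T]$ are given by
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
dX(t)&=\theta X(t)dt+\sigma dV_1(t), & X(0)&=X_0,\\
dY(t)&=\mu X(t)dt+dV_2(t), & Y(0)&=0,
\end{aligned}
\right.
\end{equation}
where $\theta,\sigma,\mu$ are real constants with $\sigma\mu\ne0$. The noises $(V_j(t))_{t\in\R}$ are centered continuous Gaussian processes with stationary increments and $V_j(0)=0$. The variable $X_0$ is centered Gaussian, and $X_0,V_1,V_2$ are independent. Either $X_0$ or $V_1$ may be zero, but not both. The optimal filter is $\hX(t)=\E[X(t)|\mathcal{F}^Y(t)]$, where $\mathcal{F}^Y$ is the augmented filtration of $Y$.

Inoue, Nakano and Anh \cite{INA} studied \eqref{eq:sys} for the noises
\begin{equation}\label{eq:ina}
V_j(t)=W_j(t)-\int_0^t\Bigl(\int_{-\infty}^s p_je^{-(p_j+q_j)(s-u)}dW_j(u)\Bigr)ds,
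\end{equation}
where $W_j$ is a Brownian motion, $q_j>0$ and $p_j>-q_j$. Their main result \cite[Theorem 3.4]{INA} exhibits $\hX$ as a component of a three-dimensional linear stochastic differential equation, with a gain computed from a Riccati equation. Thus the filter needs only three numbers, although the noises have memory. They suggested that no other model with memory has this property.

We determine all the noises that have it, subject to two conditions (A1) and (A2) on $V_2$ alone. These conditions hold for \eqref{eq:ina} and for every fractional Brownian motion. We show (Theorem \ref{thm:main}) that the filter is finite-dimensional exactly when both functions $\E[V_j(t)^2]$ are exponential polynomials on $[0,T]$. The notion of finite dimension is a wide one. The stored statistics may be nonlinear $C^1$ functionals of the past, their number may vary with time, and no form or regularity is imposed on the updating rule. Whenever such a filter exists, a linear one of Kalman--Bucy type exists too. If $n$ is the least order of a constant-coefficient differential equation satisfied by both noise covariances at positive lags, the least number of statistics lies between $(n-3)/2$ and $n+2$. We do not determine its exact value.

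The sufficiency of the condition is classical in substance. Filters for separable covariances were constructed by Anderson and Moore \cite{AM} and Kailath and Geesey \cite{KG}, following Kalman and Bucy \cite{KB}. The new assertions are the necessity and the lower bound on the dimension. The closest converse known to us is that a stationary Gaussian process with a spectral density has a finite-dimensional Markovian realization only if that density is rational (see Lindquist and Picci \cite{LP}). This does not answer our question, because $\hX$ is one particular estimate, in which the memories of the two noises may cancel. Such cancellation does occur if the infinite past is observed (Example \ref{ex:wiener}), and also for \eqref{eq:sys} if (A1) is dropped (Example \ref{ex:echo}).

For fractional noises with a common Hurst index, Kleptsyna and Le Breton \cite{KL} obtained filtering equations that involve a Volterra transform of the whole observed path. Afterman et al.\ \cite{ACKM} found the error asymptotics for arbitrary pairs of indices, and Cass et al.\ \cite{CCI} treated nonlinear filtering with Volterra noises. Han and Li \cite{HL} showed in a discrete-time fractional example that no first-order recursion of a prescribed form is optimal at all times. Our theorem excludes filters of every finite dimension, in the above sense, for all pairs of fractional Brownian motions except the Brownian pair (Corollary \ref{cor:fbm}). It also decides the question for noises with completely monotone kernels, of the kind introduced by Anh and Inoue \cite{AI} (Corollary \ref{cor:cm}).

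Three of our tools come from earlier work. Bounding the dimension of a filter by the rank of its past-to-future response is a standard idea of realization theory; see Emerson \cite{Em} for a recent use in quantum filtering. Differentiating a filter kernel along the diagonal is the device behind the Krein--Levinson equations; see Lindquist \cite{Li}. An auxiliary function equivalent to our $\phi(t,u)$ is used in \cite{ACKM}.

The plan is the following. Section \ref{sec:2} describes the noises. Section \ref{sec:3} states the main theorem and derives the filtering equations. Section \ref{sec:4}, the core of the paper, proves the converse and the lower bound. Section \ref{sec:5} contains the applications and counterexamples.

\section{Driving noise processes with memory}\label{sec:2}

We write $D$ for the distributional derivative, $\delta_t$ for the unit mass at $t$, $\check f(u)=f(-u)$ and $\tilde f(\lambda)=\int e^{-i\lambda u}f(u)du$. A superscript $*$ denotes transposition, and $\|\cdot\|$ is the norm of $L^2(\mathbb{P})$. A distribution is an \emph{exponential polynomial} on an open interval if it is annihilated there by $p(D)$ for some real polynomial $p\neq0$. It then agrees there with an entire function. Consequently, the property passes to increasing unions of intervals.

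Put $v_j(t)=\E[V_j(t)^2]$ for $t\in\R$. The covariance of the generalized derivative of $V_j$ is the even distribution
\[
\gamma_j=\tfrac12D^2v_j=\int e^{i\lambda\,\cdot}\,\Delta_j(d\lambda),
\qquad \int\frac{\Delta_j(d\lambda)}{1+\lambda^2}<\infty,
\]
where $\Delta_j$ is the spectral measure. For $f$ of bounded variation and compact support, $V_j(f)=\int f\,dV_j$ is defined by integration by parts, and $\|V_j(f)\|^2=\int|\tilde f|^2d\Delta_j$. We define $Y(f)$ in the same way.

Until the end of Section \ref{sec:4}, we assume the following.
\begin{itemize}
\item[(A1)] The function $v_2$ is $C^\infty$ on $(0,T)$.
\item[(A2)] There are $H\in(0,1)$ and $C,\lambda_0>0$ such that, on $|\lambda|>\lambda_0$, the measure $\Delta_2$ has a density between $C^{-1}|\lambda|^{1-2H}$ and $C|\lambda|^{1-2H}$.
\end{itemize}
Neither noise has to be a semimartingale. We put $\alpha=\frac12-H$, so that $|\alpha|<\frac12$, and use the Sobolev norm $\|f\|_\alpha^2=\int|\tilde f|^2(1+\lambda^2)^\alpha d\lambda$.

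\begin{lem}\label{lem:sob}
The norms $\|V_2(f)\|$ and $\|f\|_\alpha$ are equivalent on the functions of bounded variation supported in $[0,T]$.
\end{lem}

\begin{proof}
Let $q(f)^2=\int_{|\lambda|>\lambda_0}|\tilde f|^2|\lambda|^{2\alpha}d\lambda$. It suffices to bound $\sup_{|\lambda|\le\lambda_0}|\tilde f|$ by a constant times $q(f)$. If this is impossible, there are $f_k$ for which the supremum is $1$ and $q(f_k)\to0$. They are bounded in $\|\cdot\|_\alpha$ and supported in $[0,T]$, so the entire functions $\tilde f_k$ are locally uniformly bounded. By Montel's theorem, a subsequence converges to a nonzero entire function. This limit vanishes on $(\lambda_0,\infty)$, which is absurd.
\end{proof}

\section{Filtering equations}\label{sec:3}

\subsection{General result}

Let $\cH(s,t)$ be the closed linear span of $Y(u)-Y(s)$, $s\le u\le t$, and put $\cH(t)=\cH(0,t)$. Then $\hX(t)$ is the orthogonal projection of $X(t)$ onto $\cH(t)$.

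We say that a random vector $\Xi$ is \emph{of class $C^1$} if, for every finite orthonormal system $\xi=(\xi_1,\dots,\xi_k)$ in $\cH(T)$, we can write
\[
\Xi=f(\xi,Y^\perp)\quad\text{a.s.},\qquad Y^\perp=Y-\E[Y|\xi],
\]
with $f$ Borel and $C^1$ in its first argument. Examples are the $C^1$ functions of finitely many elements of $\cH(T)$, and the continuously Fr\'echet differentiable functions of the path $Y$. Some such condition is needed, since a whole path can be coded measurably by one real number.

For $0<s<T$, a \emph{summary at time $s$} is an $\mathcal{F}^Y(s)$-measurable vector $\Xi\in\R^m$ of class $C^1$ such that each $\hX(t)$, $s\le t\le T$, is a.s.\ a Borel function of $\Xi$ and $(Y(u)-Y(s))_{s\le u\le T}$. Let $m(s)$ be the least dimension of a summary, with $m(s)=\infty$ if there is none.

\begin{thm}\label{thm:main}
For the system \eqref{eq:sys} under {\rm(A1)} and {\rm(A2)}, the following are equivalent.
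\begin{itemize}
\item[(i)] $m(s)<\infty$ for every $s\in(0,T)$.
\item[(ii)] Both $v_1$ and $v_2$ are exponential polynomials on $(0,T)$.
\item[(iii)] The filter $\hX$ is the first component of the solution of a finite-dimensional equation
\[
dZ(t)=B(t)Z(t)dt+K(t)dY(t),\qquad Z(0)=0,
\]
with deterministic $C^1$ coefficients on $[0,T]$.
\end{itemize}
If they hold, let $n$ be the least degree of a polynomial $p\ne0$ such that $p(D)\gamma_1=p(D)\gamma_2=0$ on $(0,T)$. Then
\begin{equation}\label{eq:dim}
\frac{n-3}{2}\le m(s)\le n+2\qquad(0<s<T).
\end{equation}
\end{thm}

Condition (iii) implies (i), since $Z(s)$ is a summary. The next subsection proves that (ii) implies (iii) and the upper bound. The rest is proved in Section \ref{sec:4}.

\subsection{Noises of exponential-polynomial type}

Assume (ii). On $(-T,T)$ we can write
\[
\gamma_j=\kappa_j\delta_0+c_j^*e^{|\cdot|A_j}b_j,\qquad \kappa_j=v_j'(0+)\ge0,
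\]
with real vectors $b_j,c_j$ and matrices $A_j$. We choose these of minimal size, so that $p(A_j)=0$ for the polynomial $p$ of Theorem \ref{thm:main}. We have $\kappa_2>0$. Otherwise $\gamma_2$ would be continuous near $0$ and $\Delta_2$ would be finite, contrary to (A2). Put
\begin{gather*}
A=\begin{pmatrix}\theta&\sigma c_1^*&0\\0&A_1&0\\0&0&A_2\end{pmatrix},\qquad
c=\begin{pmatrix}\mu\\0\\c_2\end{pmatrix},\\
N(u)=\begin{pmatrix}\mu\E[X(u)^2]\\ \mu\sigma\int_0^ue^{\theta w}e^{wA_1}b_1dw\\ b_2\end{pmatrix}.
\end{gather*}
The entries of $N$ are exponential polynomials. The next statement is the covariance form of the Kalman--Bucy filter \cite{AM,KG}, applied to \eqref{eq:sys}.

\begin{prop}\label{prop:kb}
Under {\rm(ii)}, the Riccati equation
\begin{equation}\label{eq:ric}
\dot\Sigma=A\Sigma+\Sigma A^*+\kappa_2KK^*,\quad K=\kappa_2^{-1}(N-\Sigma c),\quad\Sigma(0)=0,
\end{equation}
has an analytic solution on $[0,T]$, and $\hX$ is the first component of the solution of
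\begin{equation}\label{eq:kb}
dZ(t)=AZ(t)dt+K(t)\{dY(t)-c^*Z(t)dt\},\qquad Z(0)=0.
\end{equation}
Moreover, $m(s)\le n+2$ for $0<s<T$.
\end{prop}

\begin{proof}
For $t>u$,
\[
\partial_t\E[X(t)X(u)]=\theta\E[X(t)X(u)]+\sigma^2\int_0^ue^{\theta(u-w)}c_1^*e^{(t-w)A_1}b_1dw.
\]
Hence $\mu\E[X(t)X(u)]$ is the first component of $e^{(t-u)A}N(u)$. The covariance of $dY/dt$ is therefore $\kappa_2\delta_0(t-u)+\rho(t,u)$, where $\rho$ is continuous and symmetric and $\rho(t,u)=c^*e^{(t-u)A}N(u)$ for $u\le t$. This covariance operator is injective on $L^2(0,t)$ by (A2), hence invertible by the Fredholm alternative. Thus
\begin{equation}\label{eq:wh}
\kappa_2J(t,u)+\int_0^t\rho(u,w)J(t,w)dw=e^{(t-u)A}N(u)\quad(0\le u\le t)
\end{equation}
has a unique solution, which is continuous and is $C^1$ in $t$. Put $K(t)=J(t,t)$. Differentiating \eqref{eq:wh} in $t$ and using uniqueness, we get $\partial_tJ=(A-K(t)c^*)J$.

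The matrix $\Sigma(t)=\int_0^tJ(t,u)N(u)^*e^{(t-u)A^*}du$ is symmetric by \eqref{eq:wh}. Taking $u=t$ in \eqref{eq:wh} gives $\kappa_2K+\Sigma c=N$. Also
\[
\dot\Sigma=KN^*+(A-Kc^*)\Sigma+\Sigma A^*.
\]
So \eqref{eq:ric} holds, and $\Sigma$, $K$ and $J$ are analytic. The process $Z(t)=\int_0^tJ(t,u)dY(u)$ solves \eqref{eq:kb}. By \eqref{eq:wh}, its first component has the same covariance with $Y(u)$, $u\le t$, as $X(t)$ has. It is therefore $\hX(t)$.

All components of $e^{-uA}N(u)$ except the first are annihilated by $(D-\theta)p(-D)$. By \eqref{eq:wh}, the components of $Z(s)$ thus span a space of dimension at most $n+2$. A basis of this space is a summary.
\end{proof}

\begin{rem}
For \eqref{eq:ina} with $p_j\ne0$, we have $\kappa_j=1$, $A_j=-(p_j+q_j)$ and $c_jb_j=-p_j(2q_j+p_j)/\{2(p_j+q_j)\}$. Then \eqref{eq:kb} is three-dimensional, as is the filter of \cite[Theorem 3.4]{INA}.
\end{rem}

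\section{The converse}\label{sec:4}

Replacing $X$ by $\mu X$ and $V_1$ by $\mu\sigma V_1$, we assume in this section that $\mu=\sigma=1$. We put
\[
\Gamma=(D+\theta)\gamma_2,\qquad \Lambda=\gamma_1+(\theta^2-D^2)\gamma_2.
\]
Then $\check\Gamma=(\theta-D)\gamma_2$, and $\Lambda$ has spectral measure $\Delta=\Delta_1+(\theta^2+\lambda^2)\Delta_2$.

We first derive from (i) one differential relation between $\Gamma$ and $\Lambda$. If (ii) fails, this forces the filter to be time-invariant on a dense family of intervals. On those intervals we obtain a differential equation for $\gamma_2$, unless the filter ignores the new observations. That last possibility is excluded separately.

\subsection{The equation for the error}

For $f$ of bounded variation supported in $[0,T]$, the \emph{profile} of $\xi=Y(f)$ is
\[
\phi(u)=\int_u^Te^{\theta(t-u)}f(t)dt\qquad(0\le u\le T),
\]
extended by zero to $\R$. We have $\xi=\phi(0)X_0+V_1(\phi)+V_2(f)$. Hence
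\begin{gather}
f=\phi(0)\delta_0-(D+\theta)\phi,\label{eq:f}\\
\|\xi\|^2=\phi(0)^2\|X_0\|^2+\int|\tilde\phi|^2d\Delta_1+\int|\tilde f|^2d\Delta_2.\label{eq:norm}
\end{gather}

\begin{lem}\label{lem:prof}
{\rm(a)} The profile extends to a bounded injective linear map $\cH(T)\to C[0,T]$, and \eqref{eq:norm} remains true with $f$ defined by \eqref{eq:f}. In particular, $\tilde\phi\in L^2(\Delta)$ if $\phi(0)=0$.

{\rm(b)} The profile of an element of $\cH(s,t)$ vanishes on $[t,T]$ and is a multiple of $e^{-\theta u}$ on $[0,s]$.

{\rm(c)} If $S\le T$ and $\gamma_1$ is an exponential polynomial on $(0,S)$, then $\bigcap_{t'>t}\cH(t')=\cH(t)$ for $0<t<S$.
\end{lem}

\begin{proof}
Since $|\alpha|<\frac12$, the functions $e^{\theta(\cdot-u)}1_{[u,T]}$, $0\le u\le T$, are bounded in $\|\cdot\|_{-\alpha}$. Lemma \ref{lem:sob} gives $\sup|\phi|\le C_1\|f\|_\alpha\le C_2\|\xi\|$, so the map extends. If $Y(f_k)$ converges, then $\tilde\phi_k$ and $\tilde f_k$ converge pointwise and are Cauchy in $L^2(\Delta_1)$ and $L^2(\Delta_2)$, respectively. Thus \eqref{eq:norm} passes to the limit, and it implies injectivity. Part (b) is clear for $Y(f)$ and passes to the limit as well.

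In (c), $\gamma_1$ is a finite measure on $(-S,S)$. For $f$ supported in $[0,t']$ with $t'<S$, we then have $\|V_1(\phi)\|\le C_3\sup|\phi|$, so $\|Y(f)\|$ is equivalent to $\|f\|_\alpha$. Step functions on $[0,t']$ are dense among the distributions supported in $[0,t']$ with finite norm $\|\cdot\|_\alpha$: one dilates into the interior, mollifies and uses $\alpha<\frac12$. Hence $\xi\mapsto f$ identifies $\cH(t')$ with this space of distributions, and (c) follows.
\end{proof}

\begin{lem}\label{lem:pos}
{\rm(a)} If $\chi\ne0$ is a real distribution of compact support, then $\Lambda*\chi*\check\chi$ does not vanish on any neighborhood of $0$.

{\rm(b)} Let $G$ be a profile supported in $[0,s]$ with $G(0)=0$. If $\Lambda*G=0$ on $(0,s')$ for some $s'>s$, then $G=0$.
\end{lem}

\begin{proof}
By (A2), a nonzero entire function cannot vanish $\Delta$-a.e. For (a), test against $\eta*\check\eta$, where $\eta\ne0$ is smooth with small support. The result is $\int|\tilde\chi\tilde\eta|^2d\Delta>0$. In (b), the measure $|\tilde G|^2\Delta$ is finite, so $\Lambda*G*\check G$ is continuous. It vanishes on $(0,s'-s)$, hence at $0$, where its value is $\int|\tilde G|^2d\Delta$.
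\end{proof}

Put $e_t=e^{\theta(t-\cdot)}1_{[0,t]}$, and define
\[
\phi_t=\phi(t,\cdot)=e_t-(\text{profile of }\hX(t)).
\]
The union of the $\cH(t')$, $t'<t$, is dense in $\cH(t)$, so $\hX$ is left-continuous in $L^2(\mathbb{P})$. Therefore $\phi(t,u)$ is bounded, continuous in $u\in[0,t]$ and left-continuous in $t>u$. Also $\phi(t,t)=1$.

We shall use the fact that
\begin{equation}\label{eq:nonzero}
\hX\text{ does not vanish identically on any open interval.}
\end{equation}
Indeed, if $\hX(t)=0$ and $t>0$, then differentiating $\E[X(t)Y(u)]=0$ at $u=t$ from the left gives $X(t)=0$. If this holds on an interval, then $V_1=0$ by the stationarity of its increments, and so $X_0=0$.

For $\eta\in C_c^\infty(0,T)$, let
\[
U(\eta)=-Y(\eta'+\theta\eta)=V_1(\eta)-V_2(\eta'+\theta\eta).
\]
If $\xi\in\cH(T)$ has profile $\phi$, then \eqref{eq:f} gives
\[
\E[\xi U(\eta)]=\langle\Lambda*\phi-\phi(0)\check\Gamma,\eta\rangle .
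\]
Since $(D+\theta)e_t=e^{\theta t}\delta_0-\delta_t$, we also have
\[
\E[X(t)U(\eta)]=\langle\gamma_1*e_t,\eta\rangle
=\langle\Lambda*e_t+\Gamma(t-\cdot)-e^{\theta t}\check\Gamma,\eta\rangle.
\]
The orthogonality of $X(t)-\hX(t)$ to $\cH(t)$ thus yields
\begin{equation}\label{eq:E}
\Lambda*\phi_t+\Gamma(t-\cdot)-\phi(t,0)\check\Gamma=0\quad\text{on }(0,t).
\end{equation}

Let $\cB_s$ be the linear span of the restrictions $\phi_t|_{[0,s]}$, $s\le t\le T$.

\begin{lem}\label{lem:rank}
We have $\dim\cB_s\le m(s)+1$.
\end{lem}

\begin{proof}
Let $\Xi\in\R^m$ be a summary. By Lemma \ref{lem:prof}(b), it suffices to show that the projections of $\hX(t)$, $s\le t\le T$, onto $\cH(T)\ominus\cH(s,T)$ span at most $m$ dimensions. Suppose that their span contains an orthonormal system $\xi=(\xi_1,\dots,\xi_{m+1})$, and write $\Xi=f(\xi,Y^\perp)$. The increments of $Y$ and $Y^\perp$ on $[s,T]$ coincide, so $\xi$ is a.s.\ a function of $(\Xi,Y^\perp)$. As $\xi$ and $Y^\perp$ are independent, Fubini's theorem gives a $C^1$ map $f(\cdot,y):\R^{m+1}\to\R^m$ that is injective outside a Lebesgue null set. Near a point where its derivative has maximal rank, this map is independent of one variable in suitable $C^1$ coordinates. By Fubini's theorem again, this is a contradiction.
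\end{proof}

\subsection{A relation between the two noises}

From now on we assume (i), and we fix $S\in(0,T)$. For $\eta\in C_c^\infty(0,s)$, define the smooth functions $y_\eta=\Gamma*\eta$ and $w_\eta=\Lambda*\eta$. Let $\cD_s$ consist of the $\eta\in C_c^\infty(0,s)$ such that
\[
\int_0^sb(u)w_\eta(u)du=b(0)y_\eta(0)\qquad(b\in\cB_s).
\]
Its codimension is at most $\dim\cB_s$. By \eqref{eq:E},
\begin{equation}\label{eq:E2}
y_\eta(t)+\int_s^t\phi(t,u)w_\eta(u)du=0\qquad(s\le t\le T,\ \eta\in\cD_s).
\end{equation}

\begin{lem}\label{lem:rel}
There are real polynomials $P\ne0$ and $Q$ with $\deg Q<\deg P\le\dim\cB_S$ such that
\begin{equation}\label{eq:R}
P(D)\Gamma+Q(D)\Lambda=0\quad\text{on }(0,S).
\end{equation}
\end{lem}

\begin{proof}
Let $\eta\in\cD_S$. If $w_\eta^{(j)}(S)=0$ for all $j<k$, then \eqref{eq:E2} gives $y_\eta(t)=O((t-S)^{k+1})$ as $t\downarrow S$, so $y_\eta^{(k)}(S)=0$. By linear algebra, there is a polynomial $Q_k$ of degree less than $k$ (with $Q_0=0$) such that the functional
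\[
\eta\mapsto y_\eta^{(k)}(S)+Q_k(D)w_\eta(S)
\]
vanishes on $\cD_S$. For $k=0,\dots,\dim\cB_S$, these functionals are linearly dependent on $C_c^\infty(0,S)$. A nontrivial dependence among them is \eqref{eq:R}.
\end{proof}

We put $R(z)=P(z)-(z-\theta)Q(z)$. Since $\Lambda+(D-\theta)\Gamma=\gamma_1$, the relation \eqref{eq:R} can also be written as
\begin{equation}\label{eq:R2}
R(D)\Gamma+Q(D)\gamma_1=0\quad\text{on }(0,S).
\end{equation}
Let $\Phi$ be the exponential polynomial with Laplace transform $Q/P$. Thus $P(D)(\Phi1_{[0,\infty)})=Q(D)\delta_0$. Define
\[
g(t,u)=\phi(t,u)-\Phi(t-u)\qquad(0\le u\le t\le S).
\]
For $s<S$ and $\eta\in C_c^\infty(0,s)$, the function $y_\eta(t)+\int_s^t\Phi(t-u)w_\eta(u)du$ is annihilated by $P(D)$ on $(s,S)$, by \eqref{eq:R}. It therefore vanishes under $\deg P$ linear conditions on $\eta$. Together with \eqref{eq:E2}, this gives a subspace $\cD_s'\subset\cD_s$, of codimension at most $\dim\cB_s+\deg P$ in $C_c^\infty(0,s)$, such that
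\begin{equation}\label{eq:g}
\int_s^tg(t,u)w_\eta(u)du=0\qquad(s\le t\le S,\ \eta\in\cD_s').
\end{equation}

\subsection{Intervals of time invariance}

We call $I=(s,s')$, where $0<s<s'\le S$, an \emph{invariant interval} if $g(t,u)=0$ for all $u<t$ in $I$. If one exists, then $\Phi(0)=1$, and in particular $Q\ne0$.

\begin{lem}\label{lem:dense}
Suppose that $\Lambda$ is not an exponential polynomial on $(0,s_0)$. Then every open interval $I_0\subset(s_0,S)$ contains an invariant interval.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ such that $\Lambda$ is not an exponential polynomial on $(\varepsilon,s_0)$. We may assume that $I_0$ is shorter than $\varepsilon$.

Consider the minors $\det(g(t_i,u_j))$ with $t_i,u_j\in I_0$ and $\max u_j<\min t_i$. For each $k$, let $C_k$ be the set of $s\in I_0$ such that all these minors of order greater than $k$ with $\max u_j<s<\min t_i$ vanish. The sets $C_k$ are closed in $I_0$, and they cover $I_0$ by Lemma \ref{lem:rank}. By Baire's theorem we may shrink $I_0$ so that the nonzero minors have bounded order. If there are none, $I_0$ is invariant. Otherwise take one of maximal order, and put $s=\max u_j$, $s'=\min t_i$. Bordering it by one row and one column gives a vanishing minor, whence
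\[
g(t,u)=a(t)^*b(u)\qquad(s<u<t<s'),
\]
where the vector $b(u)=(g(t_i,u))_i$ is continuous.

For $\eta\in\cD_s'$, put $z_\eta(t)=\int_s^tb(u)w_\eta(u)du$, and let $L(t)=\{z_\eta(t):\eta\in\cD_s'\}$. By \eqref{eq:g}, $a(t)\perp L(t)$. Near a point where $\dim L(t)$ is maximal, there are an interval $I\subset(s,s')$ and $\eta_1,\dots,\eta_d\in\cD'_s$ such that the $z_{\eta_i}(t)$ form a basis of $L(t)$ for every $t\in I$. For $\eta\in\cD_s'$, write $z_\eta=\sum x_iz_{\eta_i}$ with $x_i\in C^1(I)$. Differentiation gives
\[
\Bigl(w_\eta-\sum x_iw_{\eta_i}\Bigr)b=\sum x_i'z_{\eta_i}.
\]

Suppose that $b(t)\notin L(t)$ at some point of $I$, hence on an interval $I'\subset I$. Then the $x_i$ are constant on $I'$, and $w_\eta=\sum x_iw_{\eta_i}$ there. Since $\cD_s'$ has finite codimension, the functions $w_\eta|_{I'}$, $\eta\in C_c^\infty(0,s)$, form a finite-dimensional space. This space is invariant under $D$, so it is annihilated by some $p(D)\ne0$. Then $p(D)\Lambda=0$ on $I'-(0,s)$, which contains $(\varepsilon,s_0)$. This contradicts the choice of $\varepsilon$.

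Therefore $b(t)\in L(t)$ on $I$. It follows that $z_{\eta_i}'(t)\in L(t)$, so $L(t)$ is constant on $I$. Hence $a(t)\perp b(u)$ for all $t,u\in I$, and $I$ is invariant.
\end{proof}

For $\psi\in C_c^\infty(0,S)$, we put
\begin{align*}
\omega(\psi)&=V_1(Q(-D)\psi)-V_2(R(-D)\psi),\\
\zeta(\psi)&=Y(R(-D)\psi)-\int\hX(t)P(-D)\psi(t)dt.
\end{align*}
Since $(P-R)(-D)=-(D+\theta)Q(-D)$, the system \eqref{eq:sys} gives
\begin{equation}\label{eq:split}
\omega(\psi)+\zeta(\psi)=\int\{X(t)-\hX(t)\}P(-D)\psi(t)dt.
\end{equation}
By the same identity and the definition of $\Phi$, the profile of $\zeta(\psi)$ is
\begin{equation}\label{eq:G}
\begin{split}
G_\psi(u)&=\int\phi_t(u)P(-D)\psi(t)dt-Q(-D)\psi(u)\\
&=\int_{t>u}g(t,u)P(-D)\psi(t)dt.
\end{split}
\end{equation}
Integrating \eqref{eq:E} against $P(-D)\psi(t)$ and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:G2}
\Lambda*G_\psi=G_\psi(0)\check\Gamma\quad\text{on }(0,\min\supp\psi).
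\end{equation}

\begin{prop}\label{prop:key}
On every invariant interval, $R(D)\gamma_2=0$.
\end{prop}

\begin{proof}
Let $I=(s,s')$ be invariant, and let $\psi$ range over $C_c^\infty(I)$. By \eqref{eq:G}, $G_\psi$ is supported in $[0,s]$.

Suppose first that all $G_\psi$ vanish. Then $\zeta(\psi)=0$, so $\omega(\psi)\perp\cH(s)$ by \eqref{eq:split}. Differentiate $\E[\omega(\psi)Y(u)]=0$ at $u=0$. Since $X_0$ is independent of the noises, the result is $\langle\gamma_2,R(-D)\psi\rangle=0$, as required.

Suppose now that some $G_\psi$ is nonzero. We prove in three steps that $R=0$.

\emph{Step 1.} By \eqref{eq:G2} and Lemma \ref{lem:pos}(b), $G_\psi(0)=0$ implies $G_\psi=0$. So there is a profile $G$, supported in $[0,s]$, such that $G(0)=1$ and $G_\psi=G_\psi(0)G$ for all $\psi$. After decreasing $s'$, we have
\begin{equation}\label{eq:G3}
\Lambda*G=\check\Gamma\quad\text{on }(0,s').
\end{equation}
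For $t\in I$, put $F_t=\phi_t-\phi(t,0)G$. Then $F_t(0)=0$, and \eqref{eq:E} becomes
\begin{equation}\label{eq:F}
\Lambda*F_t=-\Gamma(t-\cdot)\quad\text{on }(0,t).
\end{equation}
For $0\le u\le s$, we have $\int F_t(u)P(-D)\psi(t)dt=G_\psi(u)-G_\psi(0)G(u)=0$. By left-continuity, $t\mapsto F_t(u)$ agrees on $I$ with an element of $\ker P(D)$. Hence there is a continuous function $F(t,u)$ on $\R^2$, annihilated by $P(\partial_t)$, such that
\begin{gather*}
F(t,u)=0\quad(u\le0),\qquad F(t,u)=\Phi(t-u)\quad(u\ge s),\\
F_t=F(t,\cdot)1_{(-\infty,t]}\quad(t\in I).
\end{gather*}

The distribution $(\partial_t+\partial_u)F(t,\cdot)$ is supported in $[0,s]$. Applying $\partial_t+\partial_u$ to \eqref{eq:F} shows that, for $t\in I$, its convolution with $\Lambda$ vanishes on $(0,t)$. By analyticity in $t$, this convolution vanishes on $(0,s')$ for every $t$. We put
\[
E=(\partial_t-\theta)F,\qquad\chi_t=(\partial_t+\partial_u)E(t,\cdot).
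\]
Then
\begin{equation}\label{eq:chi}
\supp\chi_t\subset[0,s],\qquad\Lambda*\chi_t=0\quad\text{on }(0,s').
\end{equation}

\emph{Step 2.} Fix $t_0\in I$ and write $\chi=\chi_{t_0}$. We show that $\chi=0$. Take $s<s_1<s_2<t_0$ and a smooth function $\beta$ equal to $1$ on $(-\infty,s_1]$ and to $0$ on $[s_2,\infty)$. We work in a small rectangle centered at $(t,u)=(t_0,0)$. By \eqref{eq:chi}, $\Lambda*\check\chi$ vanishes on $(-s',0)$. In the rectangle we therefore have
\[
k(t,\cdot):=\Lambda*\check\chi*F_t=\Lambda*\check\chi*(\beta F(t,\cdot)),
\]
and $k=0$ for $u<0$. For $u>0$, \eqref{eq:F} gives $k(t,u)=-(\Gamma*\chi)(t-u)$. On $(s,s')$, by \eqref{eq:G3} and \eqref{eq:chi},
\[
(\theta-D)(\Gamma*\chi)=(D+\theta)(\check\Gamma*\chi)=(D+\theta)(\Lambda*\chi*G)=0.
\]
Thus $(\partial_t-\theta)k=0$ for $u\ne0$. In other words,
\begin{equation}\label{eq:k}
\Lambda*\check\chi*(\beta E(t,\cdot))=0
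\end{equation}
in the rectangle, except possibly at $u=0$.

To remove the exception, note that for $t$ near $t_0$,
\[
\beta F(t,\cdot)=(\phi_t-e_t)-\phi(t,0)G+\{e_t-(1-\beta)\Phi(t-\cdot)1_{[0,t]}\}.
\]
The term in braces is smooth on $[0,t]$ and vanishes at $t$, so it is a profile. Hence $\beta F(t,\cdot)$ is a profile that vanishes at $0$, and its Fourier transform lies in $L^2(\Delta)$. The same holds for its $t$-derivatives, because the functions $\beta F(t,\cdot)$ span a finite-dimensional space. Moreover,
\begin{equation}\label{eq:beta}
(\partial_t+\partial_u)(\beta E)=\chi_t+\beta'E,
\end{equation}
where $\beta'E(t,\cdot)$ is smooth and supported in $[s_1,s_2]$. So $\tilde\chi/(1+|\lambda|)\in L^2(\Delta)$. By the Schwarz inequality, the left side of \eqref{eq:k} has the form $\int e^{i\lambda u}\nu(d\lambda)$ with $\int(1+|\lambda|)^{-1}d|\nu|<\infty$. It therefore has a continuous primitive, and \eqref{eq:k} holds across $u=0$.

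Apply $\partial_t+\partial_u$ to \eqref{eq:k} at $t=t_0$, and use \eqref{eq:beta}. The term $\beta'E$ contributes nothing near $u=0$. Thus $\Lambda*\check\chi*\chi=0$ near $0$, and $\chi=0$ by Lemma \ref{lem:pos}(a).

\emph{Step 3.} We have $\chi_t=0$ for all $t\in I$, hence for all $t\in\R$. So $E$ is a function of $t-u$. It vanishes for $u<0$, hence everywhere. This gives $\Phi'=\theta\Phi$. Since $\Phi(0)=1$, we conclude that $Q/P=1/(z-\theta)$, that is, $R=0$.
\end{proof}

\subsection{Proof that (i) implies (ii)}

Let $\tau$ be the supremum of the $s\le S$ such that $\Lambda$ is an exponential polynomial on $(0,s)$, with $\tau=0$ if there is none. Then $\Lambda$ is an exponential polynomial on $(0,\tau)$. By \eqref{eq:R}, so is $\gamma_2$, and hence so is $\gamma_1$. Since $S<T$ is arbitrary, it suffices to prove that $\tau=S$.

Suppose that $\tau<S$. By Lemma \ref{lem:dense}, every subinterval of $(\tau,S)$ contains an invariant interval. In particular $Q\ne0$.

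\medskip
\emph{Case 1: $R\ne0$.} Choose $p\neq0$ with $p(D)\gamma_2=0$ on $(0,\tau)$. By Proposition \ref{prop:key}, $p(D)R(D)\gamma_2$ vanishes on a dense open subset of $(0,S)$. By (A1), it vanishes on all of $(0,S)$. Now \eqref{eq:R} shows that $\Lambda$ is an exponential polynomial on $(0,S)$, a contradiction.

\medskip
\emph{Case 2: $R=0$.} Here $\Phi(t)=e^{\theta t}$, and $Q(D)\gamma_1=0$ on $(0,S)$ by \eqref{eq:R2}. If $\supp\psi\subset(t',t'')\subset(0,S)$, then $\omega(\psi)=V_1(Q(-D)\psi)$ is orthogonal to $V_1(u)$ for $0\le u\le t'$, hence to $\cH(t')$. By \eqref{eq:split} and the definition of $\zeta$,
\begin{equation}\label{eq:orth}
\zeta(\psi)\in\cH(t'')\ominus\cH(t').
\end{equation}
Let $h_t=(D+\theta)\phi_t+\delta_t-\phi(t,0)\delta_0$ be the distribution attached to $\hX(t)$ by \eqref{eq:f}. Applying $D+\theta$ to \eqref{eq:E} gives
\[
\Lambda*h_t=\gamma_1(\cdot-t)-\phi(t,0)\gamma_1\quad\text{on }(0,t).
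\]
With $\Lambda_1=Q(D)Q(-D)\Lambda$, we thus have
\begin{equation}\label{eq:h}
\Lambda_1*h_t=0\quad\text{on }(0,t)\qquad(t<S).
\end{equation}
If $\supp h_t\subset\{0\}$, the profile of $\hX(t)$ is zero, and so $\hX(t)=0$. If $t$ lies in an invariant interval $(s,s')$, then the profile of $\hX(t)$ and $h_t$ are both supported in $[0,s]$.

We claim that $\zeta(\psi)=0$ for every $\psi\in C_c^\infty(\tau,S)$. Fix $t_1\in(\tau,S)$, and for small $\varepsilon>0$ let
\[
\mathcal{Z}_\varepsilon=\{\zeta(\psi):\psi\in C_c^\infty(t_1-\varepsilon,t_1+\varepsilon)\}.
\]
By a partition of unity, it is enough to show that some $\mathcal{Z}_\varepsilon$ is zero. If one of these spaces is finite-dimensional, they stabilize as $\varepsilon\downarrow0$. By \eqref{eq:orth} and Lemma \ref{lem:prof}(c), their limit lies in $\cH(t_1)$ and is orthogonal to $\cH(t_1)$, so it is zero.

Suppose instead that all $\mathcal{Z}_\varepsilon$ are infinite-dimensional. By \eqref{eq:nonzero}, we can fix an invariant interval $(s,s')\subset(\tau,t_1)$ and a point $t$ in it with $\hX(t)\ne0$. Then $u_0=\max\supp h_t$ satisfies $0<u_0\le s<t$. By \eqref{eq:G}, the profiles of the elements of $\mathcal{Z}_\varepsilon$, restricted to $[0,t_1-\varepsilon]$, lie in the finite-dimensional space $\cB_{t_1-\varepsilon}$. So one of these profiles, say $\chi$, is nonzero and supported in $[t_1-\varepsilon,t_1+\varepsilon]$. By \eqref{eq:G2}, $\Lambda*\chi=0$ on $(0,t_1-\varepsilon)$.

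The even distribution $M=\Lambda_1*\chi*\check\chi$ therefore vanishes for $2\varepsilon<|u|<t_1-\varepsilon$. Its part $M_0$ supported in $[-2\varepsilon,2\varepsilon]$ is nonzero, by Lemma \ref{lem:pos}(a) applied to $Q(D)\chi$. For small $\varepsilon$, \eqref{eq:h} gives
\[
M_0*h_t=M*h_t=0\quad\text{on }(2\varepsilon,t-2\varepsilon).
\]
The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Ho} says that the convex hulls of the supports add under convolution of nonzero compactly supported distributions. Hence $\max\supp(M_0*h_t)$ is within $2\varepsilon$ of $u_0$. For small $\varepsilon$ it lies in $(2\varepsilon,t-2\varepsilon)$. This contradiction proves the claim.

The claim says that $P(D)\hX=0$ on $(\tau,S)$. Being left-continuous, $\hX$ is analytic there. Given $u>\tau$, the profile of $\hX(t)$ vanishes at $u$ for all $t$ in an invariant interval between $\tau$ and $u$, and hence for all $t\in(\tau,S)$. Fix $t\in(\tau,S)$ with $\hX(t)\ne0$. Then $\supp h_t\subset[0,\tau]$, and in particular $\tau>0$.

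Choose $p\ne0$ with $p(D)\Lambda=0$ on $(0,\tau)$. The distribution $\Lambda$ is smooth on $(0,S)$, by (A1) and because $Q(D)\gamma_1=0$ there. Therefore
\[
p(D)p(-D)\Lambda_1=\pi(D)\delta_0+\ell\quad\text{on }(-S,S),
\]
where $\pi$ is a polynomial and $\ell$ is a smooth function vanishing on $[-\tau,\tau]$. Lemma \ref{lem:pos}(a), applied to $p(D)Q(D)\delta_0$, shows that $\pi\ne0$. By \eqref{eq:h},
\[
\pi(D)h_t=-\ell*h_t\quad\text{on }(0,t).
\]
The right side is continuous and vanishes on $(0,\tau)$. The left side vanishes on $(\tau,t)$. So both vanish on $(0,t)$, and $h_t$ is analytic there. As $h_t=0$ on $(\tau,t)$, we get $\supp h_t\subset\{0\}$. This contradicts $\hX(t)\ne0$.

Thus $\tau=S$, and (ii) holds. \qed

\subsection{Proof of the lower bound in \eqref{eq:dim}}

Assume (ii). In the proof of Proposition \ref{prop:kb}, $J(t,u)=\Psi(t)\Psi(u)^{-1}K(u)$, where $\Psi$ is a fundamental matrix for $A-Kc^*$. So $\phi(t,u)$ extends analytically from $u\le t$ to $[0,T]^2$. Considering minors, we see that $r=\dim\cB_s$ does not depend on $s$. By Lemma \ref{lem:rank}, it suffices to prove that $n\le2r+1$. We keep the notation above; recall that $\deg P\le r$.

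Suppose that $g$ vanishes identically. Then $Q\ne0$. Also $R\ne0$, since otherwise $\phi_t=e_t$ for $t<S$, contrary to \eqref{eq:nonzero}. Proposition \ref{prop:key}, \eqref{eq:R2} and analyticity give $R(D)\gamma_2=Q(D)\gamma_1=0$ on $(0,T)$. Hence $n\le\deg(QR)\le2r-1$.

Otherwise, let $k$ be the least integer such that $\partial_t^kg$ does not vanish identically on the diagonal. Choose $0<s<s'<S$ such that it has no zero on the diagonal over $[s,s']$. Differentiating \eqref{eq:g} $k+1$ times gives a homogeneous Volterra equation of the second kind. So for $\eta\in\cD_s'$ we have $w_\eta=0$ on $(s,s')$, and then $y_\eta=0$ there by \eqref{eq:E2}. The pairs $(y_\eta,w_\eta)|_{(s,s')}$, $\eta\in C_c^\infty(0,s)$, thus form a $D$-invariant space of dimension at most $2r$. Hence some $p(D)\ne0$ of order at most $2r$ annihilates $\Gamma$ and $\Lambda$ on $(0,s')$, and so on $(0,T)$. Then $(D+\theta)p(D)$ annihilates both $\gamma_1$ and $\gamma_2$ there, and $n\le2r+1$. This completes the proof of Theorem \ref{thm:main}. \qed

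\section{Applications and examples}\label{sec:5}

\begin{cor}\label{cor:fbm}
Let $V_1,V_2$ be fractional Brownian motions with Hurst indices $H_1,H_2\in(0,1)$. For any $T>0$, condition {\rm(i)} holds if and only if $H_1=H_2=\frac12$.
\end{cor}

\begin{proof}
Here $v_j(t)=|t|^{2H_j}$, and $\Delta_j$ has a density proportional to $|\lambda|^{1-2H_j}$. So (A1) and (A2) hold, and $v_j$ is an exponential polynomial on $(0,T)$ exactly when $H_j=\frac12$.
\end{proof}

\begin{cor}\label{cor:cm}
For $j=1,2$, let $\nu_j$ be a finite measure on $(0,\infty)$ with $\int x^{-1}\nu_j(dx)\le1$. Put $k_j(t)=\int e^{-tx}\nu_j(dx)$ and
\[
V_j(t)=W_j(t)-\int_0^t\Bigl(\int_{-\infty}^sk_j(s-u)dW_j(u)\Bigr)ds,
\]
where $W_1,W_2$ are independent Brownian motions. Then {\rm(i)} holds if and only if $\nu_1+\nu_2$ has finite support. In that case, $n$ in \eqref{eq:dim} is the number of points of the support.
\end{cor}

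\begin{proof}
The spectral density $(2\pi)^{-1}|1-\int_0^\infty e^{-i\lambda t}k_j(t)dt|^2$ tends to $(2\pi)^{-1}$ at infinity, so (A2) holds with $H=\frac12$. For $t>0$,
\[
\gamma_j(t)=-\int e^{-tx}\Bigl\{1-\int\frac{\nu_j(dy)}{x+y}\Bigr\}\nu_j(dx),
\]
which gives (A1). The factor in braces is positive. By the uniqueness of Laplace transforms, $p(D)\gamma_j=0$ on $(0,T)$ if and only if $p(-x)=0$ for $\nu_j$-a.e.\ $x$.
\end{proof}

Condition (A2) cannot be omitted from Theorem \ref{thm:main}. If $V_2=0$, then $\hX=\mu^{-1}dY/dt$, and $m(s)=0$ for every $V_1$. The next example shows that (A1) cannot be omitted either.

\begin{ex}\label{ex:echo}
Let $\theta<0$, $\mu=1$, $T>1$, $V_1=0$ and $\E[X_0^2]=1$. With a Brownian motion $W$, put
\[
V_2(t)=\sqrt{1-e^{2\theta}}\,\sum_{k=0}^\infty e^{\theta k}\{W(t-k)-W(-k)\}.
\]
Then $\gamma_2=\sum_{k\in\mathbf{Z}}e^{\theta|k|}\delta_k$, so (ii) fails. The spectral density is a Poisson kernel, so (A2) holds. On $[0,1]$, $V_2$ is a Brownian motion. For $t>1$,
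\[
dY(t)-e^\theta dY(t-1)=\sqrt{1-e^{2\theta}}\,dW(t),
\]
and these increments are independent of $X_0$ and $\mathcal{F}^Y(1)$ jointly. Hence
\[
\hX(t)=e^{\theta t}\Bigl(1+\int_0^{t\wedge1}e^{2\theta u}du\Bigr)^{-1}\int_0^{t\wedge1}e^{\theta u}dY(u),
\]
and $m(s)\le1$ for every $s$.
\end{ex}

Finally, the necessity of (ii) cannot be read off from the stationary filtering problem.

\begin{ex}\label{ex:wiener}
Let $\theta=-1$, $\mu=\sigma=1$ and $k(t)=\varepsilon e^{-t^2}$. Put
\[
\gamma_2=\delta_0+k,\qquad\gamma_1=\kappa\delta_0+(k-k')(|\cdot|),\qquad\kappa=3+2\int_0^\infty e^{-2t}k'(t)dt.
\]
For small $\varepsilon>0$, both are covariances whose spectral densities are bounded above and away from zero. Conditions (A1) and (A2) hold and (ii) fails. So (i) fails for \eqref{eq:sys}, for every $T$.

Now let $X$ be the stationary solution on $\R$, and let all past increments of $Y$ be observed. Put $\phi(u)=e^{2u}1_{(-\infty,0]}(u)$. The error $X(0)-Y(\phi)$ equals $V_1(\phi)-V_2(\phi)$. For $\eta\in C_c^\infty(-\infty,0)$, its covariance with $Y(\eta-\eta')$ is $\langle(\gamma_1-\gamma_2-D\gamma_2)*\phi,\eta\rangle$. We have
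\[
\gamma_1-\gamma_2-D\gamma_2=(\kappa-1)\delta_0-D\delta_0-2k'1_{(0,\infty)},
\]
so this covariance is zero by the choice of $\kappa$. The functions $\eta-\eta'$ are dense in $L^2(-\infty,0)$. Hence $Y(\phi)$ is the optimal estimate of $X(0)$, and the stationary filter obeys the scalar equation $d\hX(t)=-2\hX(t)dt+dY(t)$.
\end{ex}

\end{document}
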